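\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{assum}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}

\title{A short proof of the small-time solvability of flows of forward-backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hamaguchi's theorem that a flow of forward-backward SDEs with Lipschitz coefficients and square-integrable data has a unique equilibrium solution on a small time-interval. The proof is a single explicit Picard iteration. From stochastic analysis it uses only martingale representation, Doob's inequality and It\^o's isometry. It never compares two backward equations of the flow, so the coefficients need only be jointly measurable, rather than continuous, in the parameter of the flow. The same contraction estimate gives stability and, under the original continuity assumption, convergence of discretized flows.
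\end{abstract}

\section{Introduction}

In this paper, we give a short proof of the small-time well-posedness of the system
\begin{equation}\label{flow}
\begin{cases}
dX_s=B(s,X_s,Y^s_s)\,ds+\Sigma(s,X_s,Y^s_s)\,dW_s,\ s\in[0,T],\\
dY^t_s=-F(t,s,X_t,\E_t[X_s],X_s,Y^s_s,Y^t_s,Z^t_s)\,ds+Z^t_s\,dW_s,\ s\in[t,T],\\
X_0=x,\ Y^t_T=G(t,X_t,\E_t[X_T],X_T),\ t\in[0,T],
\end{cases}
\end{equation}
called a flow of forward-backward stochastic differential equations (SDEs). The coefficients are random, and $\E_t$ is the conditional expectation at time $t$. There is one backward SDE (BSDE) for every value of the parameter $t$, and the equations interact through the diagonal $Y^s_s$. Such systems describe open-loop equilibria in time-inconsistent control; see Hu, Jin and Zhou~\cite{HJZ}.

Hamaguchi~\cite[Theorem 2.5]{H1} proved that (\ref{flow}) has a unique solution if the data are square-integrable, the coefficients are Lipschitz in the space variables and have a modulus of continuity in $t$, and $T$ is small in terms of the Lipschitz constant. His proof freezes the diagonal, solves a nonlinear SDE and a continuum of nonlinear BSDEs, and takes the new diagonal. The main difficulty is that each value of this diagonal comes from a different equation, so it is not evidently a progressively measurable process. This is overcome in \cite[Lemma 2.4]{H1} by estimating the distance between $Y^t$ and $Y^{t'}$ and approximating the diagonal along partitions. That requires the a priori and stability estimates for BSDEs, and a uniform estimate for the increments of $t\mapsto\E_t[X_s]$.

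Without its forward component, (\ref{flow}) is an extended backward stochastic Volterra integral equation. Hamaguchi~\cite{H2} and Hern\'andez and Possama\"i~\cite{HP} studied these equations in spaces of families that are continuous in $t$. Wang~\cite{W} allowed measurable coefficients and solved a nonlinear BSDE for each $t$, taking the progressive measurability of the diagonal as a consequence of that of each $Y^t$; this step needs an argument (see Section~\ref{section remarks}). Wang, Yong and Zhang~\cite[Section 5.1]{WYZ} solved a related coupled system, assuming that a path-dependent PDE has a classical solution with bounded gradient.

Our proof freezes all the unknowns instead of the diagonal alone. One step of the iteration then consists of substitution, integration and martingale representation. Each of these preserves joint measurability in $(t,s,\omega)$, the last because $L^2(\cF_T)$ is separable. Pointwise limits preserve it too, and the diagonal is then measurable by restriction. In this way the estimates between different parameters disappear, together with the continuity hypothesis behind them. We also need no existence or stability theorem for SDEs or BSDEs, and no use is made of It\^o's formula or Gronwall's inequality. The whole argument consists of Lemma~\ref{lemma} and the proof of Theorem~\ref{main}.

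The tools are classical. Iterating martingale representations goes back to Pardoux and Peng~\cite{PP}, and small-time contractions for coupled systems go back to Antonelli~\cite{A}; see also \cite{MY}. Liang, Lyons and Qian~\cite{LLQ} and Casserini and Liang~\cite{CL} treated forward-backward SDEs directly through conditional expectations, much as we do. Measurable versions with a parameter are the subject of Stricker and Yor~\cite{SY}. Related results for BSDEs and Volterra equations are in Kharroubi and Lim~\cite[Appendix C]{KL} and Agram and Pucci~\cite[Section 3]{AP}, and measurability is carried along a Picard iteration in \cite{PRS}, for example. Lemma~\ref{lemma} is a statement of this known type, proved by the device familiar from Pettis's measurability theorem. Our contribution is to show that these tools alone solve (\ref{flow}), for every $t$ and with uniqueness in the full class considered in \cite{H1}.

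Section~\ref{section solvability} contains the proof and a stability estimate. Section~\ref{section approximation}, which is not needed for the main theorem, applies the same contraction to discretized flows. Section~\ref{section remarks} comments on the hypotheses.

\section{Solving a flow of forward-backward SDEs}\label{section solvability}

\subsection{Notations}

Let $W$ be a $d$-dimensional Brownian motion and $(\cF_t)$ its augmented filtration. Put $\Delta:=\{(t,s)\mid 0\le t\le s\le T\}$. We write $\cB$ for Borel $\sigma$-fields, $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2(\Omega)$. ``Progressive'' means progressively measurable, and a \emph{continuous process} is a progressive process with a.s.\ continuous paths. For a process $\chi$ on $[t,T]$, let
\[
\|\chi\|_{t,\infty}:=\Big\|\sup_{s\in[t,T]}|\chi_s|\Big\|,\qquad
\|\chi\|_{t,p}:=\Big\|\Big(\int_t^T|\chi_s|^p\,ds\Big)^{1/p}\Big\|,\quad p=1,2.
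\]
The Cauchy--Schwarz inequality and Fubini's theorem give
\begin{equation}\label{CS}
\|\chi\|_{t,1}\le\sqrt T\,\|\chi\|_{t,2},\qquad
\|\chi\|_{t,2}\le\sqrt T\sup_{s\in[t,T]}\|\chi_s\|.
\end{equation}
By Minkowski's inequality and monotone convergence, a series with $\sum_j\|\chi_j\|_{t,p}<\infty$ converges uniformly a.s.\ if $p=\infty$, and $ds\otimes d\mathbb P$-a.e.\ if $p=2$.

The martingale representation theorem \cite[Section 3.4]{KS} states that for each vector-valued $\zeta\in L^2(\cF_T)$ there are a continuous process $M$ and a progressive process $H$ with $\|H\|_{0,2}<\infty$, unique up to null sets, such that
\[
M_s=\E_s[\zeta]=\E[\zeta]+\int_0^sH_r\,dW_r,\quad s\in[0,T].
\]
We call $(M,H)$ a \emph{representation} of $\zeta$. It is linear in $\zeta$, and Doob's inequality and It\^o's isometry give
\begin{equation}\label{Doob}
\|M\|_{0,\infty}\le2\|\zeta\|,\qquad\|H\|_{0,2}\le\|\zeta\|.
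\end{equation}

A field $\chi^t_s(\omega)$ indexed by $\Delta$ or $[0,T]^2$ is \emph{jointly progressive} if, for every $r\in[0,T]$, its restriction to $\{s\le r\}$ is $\cB\otimes\cF_r$-measurable in $((t,s),\omega)$. Composition with $(s,\omega)\mapsto(s,s,\omega)$ shows that its diagonal $\chi^s_s$ is progressive. Joint progressivity is preserved by pointwise limits and, by Fubini's theorem, by the integration $\chi\mapsto\int_t^s\chi^t_r\,dr$. Limits and Lebesgue integrals are set to zero wherever they do not exist.

\subsection{Small-time solvability and stability}

The random functions $B,\Sigma,F,G$ take values in $\R^n,\R^{n\times d},\R^m,\R^m$, respectively. We denote by $\theta$ the tuple of space variables of a coefficient, and by $|\theta|$ the sum of the norms of its entries. The hypotheses of \cite{H1} are as follows.

\begin{assum}\leavevmode
\begin{description}
\item[(A1)] $x\in\R^n$. For fixed $t$ and $\theta$, the processes $B(\cdot,\theta)$, $\Sigma(\cdot,\theta)$ and $F(t,\cdot,\theta)$ are progressive, and $G(t,\theta)$ is $\cF_T$-measurable.
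\item[(A2)] $R:=\|B(\cdot,0)\|_{0,1}^2+\|\Sigma(\cdot,0)\|_{0,2}^2+\sup_t\big(\|F(t,\cdot,0)\|_{t,1}^2+\|G(t,0)\|^2\big)<\infty$.
\item[(A3)] $B,\Sigma,F,G$ are Lipschitz in $\theta$, with one constant $L>0$ for all $t,s,\omega$.
\item[(A4)] For some increasing $\rho\colon[0,\infty)\to[0,\infty)$ with $\rho(0+)=\rho(0)=0$, and all $\theta$, $\omega$ and $t,t'\le s$,
\[
|F(t,s,\theta)-F(t',s,\theta)|\le\rho(|t-t'|)(1+|\theta|),
\]
and likewise for $G$.
\end{description}
\end{assum}

In this section we use only the following consequence of (A1) and (A4).
\begin{description}
\item[(M)] For fixed $\theta$, the field $F(t,s,\theta)$ is jointly progressive, and $G(t,\theta)$ is $\cB\otimes\cF_T$-measurable in $(t,\omega)$.
\end{description}
Indeed, (A1) gives these properties when $t$ is replaced by $\lfloor jt\rfloor/j$, and (A4) gives pointwise convergence as $j\to\infty$. Since $F$ and $G$ are continuous in $\theta$, the properties in (M) persist when $\theta$ is replaced by a function with the same measurability.

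We consider triplets $U=(X,Y,Z)$ in which $X$ is an $\R^n$-valued continuous process on $[0,T]$ and, for every $t$, $Y^t$ is an $\R^m$-valued continuous process and $Z^t$ an $\R^{m\times d}$-valued progressive process on $[t,T]$. Put
\[
\|U\|_*:=\sup_{t\in[0,T]}\max\big\{\|X\|_{0,\infty},\ \|Y^t\|_{t,\infty},\ \|Z^t\|_{t,2}\big\},
\]
and regard triplets at distance zero as equal. Let $\cE$ be the space of triplets with $\|U\|_*<\infty$ whose diagonal $\cY_s:=Y^s_s$ is progressive. No other measurability in $t$ is required.

\begin{defi}[{\cite[Definition 2.1]{H1}}]
An \emph{equilibrium solution} is a triplet $U\in\cE$ that satisfies (\ref{flow}) in the It\^o sense for every $t\in[0,T]$, the null set being allowed to depend on $t$.
\end{defi}

\begin{rem}
One may equally ask for all paths to be continuous. On the null set where $Y^t$ is discontinuous, replace its path by the constant $Y^t_t$, and treat $X$ likewise. This leaves the diagonal unchanged.
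\end{rem}

\begin{lemm}\label{lemma}
Let $(t,\omega)\mapsto\zeta^t(\omega)$ be $\cB\otimes\cF_T$-measurable, with $\|\zeta^t\|<\infty$ for every $t\in[0,T]$. Then there are jointly progressive fields $M,H$ on $[0,T]^2$ such that $(M^t,H^t)$ is a representation of $\zeta^t$ for every $t$.
\end{lemm}

\begin{proof}
Since $\cF_T$ is countably generated up to null sets, $L^2(\cF_T)$ has a dense sequence $(e_k)$. Fix a representation $(M[k],H[k])$ of each $e_k$. Let $k_j(t)$ be the least $k$ with $\|\zeta^t-e_k\|\le2^{-j}$. By Fubini's theorem $k_j$ is Borel, so the fields $M[k_j(t)]_s$ and $H[k_j(t)]_s$ are jointly progressive. Let $M$ and $H$ be their respective pointwise limits. For fixed $t$, (\ref{Doob}) shows that $M[k_j(t)]$ and $H[k_j(t)]$ are within $2^{1-j}$ of a representation of $\zeta^t$. These errors are summable, so they converge to it, uniformly a.s.\ and a.e.\ respectively.
\end{proof}

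Given a continuous process $X$ with $\|X\|_{0,\infty}<\infty$, we apply the lemma to $\zeta^s=X_s$ and use the version $\E_t[X_s]:=M^s_t$. The field $(X_t,\E_t[X_s],X_s)$ is then jointly progressive on $\Delta$, since there $s\le r$ implies $t\le r$. For fixed $t$, any other progressive version of $\E_t[X_s]$ agrees with this one a.e., so the choice does not affect (\ref{flow}).

\begin{theo}\label{main}
Assume (A1)--(A4), or only (A1)--(A3) and (M). If
\[
T\le T_0(L):=\min\big\{1,\ (24L(1+3L))^{-2}\big\},
\]
then (\ref{flow}) has a unique equilibrium solution.
\end{theo}

\begin{proof}
\emph{(i) The Picard map.} For $U\in\cE$, put $\Theta^t_s:=(X_t,\E_t[X_s],X_s,\cY_s,Y^t_s,Z^t_s)$. Each of the first five entries has $L^2(\Omega)$-norm at most $\|U\|_*$. Hence, by (\ref{CS}) and $T\le1$,
\begin{equation}\label{small}
\|(X,\cY)\|_{0,2}\le2\sqrt T\,\|U\|_*,\qquad
\|\Theta^t\|_{t,1}\le6\sqrt T\,\|U\|_*.
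\end{equation}
Define
\begin{gather*}
\tilde X_s:=x+\int_0^sB(r,X_r,\cY_r)\,dr+\int_0^s\Sigma(r,X_r,\cY_r)\,dW_r,\\
f^t_s:=F(t,s,\Theta^t_s),\qquad g^t:=G(t,\tilde X_t,\E_t[\tilde X_T],\tilde X_T).
\end{gather*}
Note that $g^t$ uses the new process $\tilde X$. By (A2), (A3) and (\ref{small}), the norms $\|\tilde X\|_{0,\infty}$, $\|f^t\|_{t,1}$ and $\|g^t\|$ are bounded uniformly in $t$. Take a representation $(M^t,H^t)$ of $\zeta^t:=g^t+\int_t^Tf^t_r\,dr$, and set
\[
\tilde Y^t_s:=M^t_s-\int_t^sf^t_r\,dr,\qquad\tilde Z^t_s:=H^t_s,\qquad
\Phi(U):=(\tilde X,\tilde Y,\tilde Z).
\]
Then $(\tilde Y^t,\tilde Z^t)$ solves, with $(g,f)=(g^t,f^t)$, the linear equation
\begin{equation}\label{linear}
y_s=g+\int_s^Tf_r\,dr-\int_s^Tz_r\,dW_r,\quad s\in[t,T].
\end{equation}
Any adapted solution of (\ref{linear}) with $\|z\|_{t,2}<\infty$ satisfies $|y_s|\le\E_s[|g|+\int_t^T|f_r|\,dr]$ and $\int_t^Tz_r\,dW_r=\zeta-\E_t[\zeta]$, where $\zeta=g+\int_t^Tf_r\,dr$. So Doob's inequality and It\^o's isometry give
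\begin{equation}\label{linear bound}
\max\{\|y\|_{t,\infty},\|z\|_{t,2}\}\le2\big(\|g\|+\|f\|_{t,1}\big).
\end{equation}
In particular this solution is unique, and $\|\Phi(U)\|_*<\infty$. Thus $U\in\cE$ is an equilibrium solution if and only if $\Phi(U)=U$.

\emph{(ii) Contraction and uniqueness.} Let $U,U'\in\cE$, let $D:=\|U-U'\|_*$, and write $\delta$ for the difference of the corresponding objects. By (A3), Doob's inequality, It\^o's isometry and (\ref{small}) applied to $U-U'$,
\begin{gather*}
\|\delta\tilde X\|_{0,\infty}\le(\sqrt T+2)\,L\,\|(\delta X,\delta\cY)\|_{0,2}\le6L\sqrt T\,D,\\
\|\delta f^t\|_{t,1}\le6L\sqrt T\,D,\qquad
\|\delta g^t\|\le3L\,\|\delta\tilde X\|_{0,\infty}.
\end{gather*}
Applying (\ref{linear bound}) to $(\delta\tilde Y^t,\delta\tilde Z^t)$, we get
\begin{equation}\label{contraction}
\|\Phi(U)-\Phi(U')\|_*\le12L(1+3L)\sqrt T\,D\le\tfrac12\|U-U'\|_*.
\end{equation}
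This proves uniqueness in $\cE$.

\emph{(iii) Existence.} Suppose that $U\in\cE$ is jointly progressive. Then so is $\Theta$. By (M), $f$ is jointly progressive and $\zeta^t$ is $\cB\otimes\cF_T$-measurable. If we choose the representations by Lemma~\ref{lemma}, then $\Phi(U)$ is jointly progressive, and hence belongs to $\cE$.

We can therefore iterate: $U_0:=0$ and $U_{j+1}:=\Phi(U_j)$. By (\ref{contraction}), $\|U_{j+1}-U_j\|_*\le2^{-j}\|U_1\|_*$. So for every $t$ the components $X_j$ and $Y_j^t$ converge uniformly a.s., and $Z^t_j$ converges a.e. Let $U$ consist of the three pointwise limits, taken separately. It is jointly progressive, $X$ and each $Y^t$ are continuous, and Fatou's lemma gives $\|U-U_j\|_*\le2^{1-j}\|U_1\|_*$. Hence $U\in\cE$, and (\ref{contraction}) yields $\Phi(U)=\lim_jU_{j+1}=U$.
\end{proof}

The stability estimate of \cite[Theorem 2.6]{H1} follows from the same inequality.

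\begin{theo}\label{stability}
Let two sets of data $(x^i,B^i,\Sigma^i,F^i,G^i)$, $i=1,2$, satisfy (A1)--(A3) and (M) with constants $R_i,L_i$, and have equilibrium solutions $U^i$. If $T\le T_0(L_1)$, then
\[
\|U^1-U^2\|_*\le C\Big(|x^1-x^2|+\|\delta B\|_{0,1}+\|\delta\Sigma\|_{0,2}
+\sup_t\big(\|\delta G^t\|+\|\delta F^t\|_{t,1}\big)\Big).
\]
Here $C$ depends only on $L_1$, and $\delta B,\delta\Sigma,\delta F^t,\delta G^t$ are the differences of the coefficients evaluated along $U^2$. In particular, $\|U^1\|_*\le C(|x^1|+\sqrt{R_1})$.
\end{theo}

\begin{proof}
Let $\Phi$ be the Picard map of the first set of data. By (\ref{contraction}), $\|U^1-U^2\|_*\le2\|\Phi(U^2)-U^2\|_*$. The first component of $\Phi(U^2)-U^2$ has norm at most $a:=|x^1-x^2|+\|\delta B\|_{0,1}+2\|\delta\Sigma\|_{0,2}$. For each $t$, the other two solve (\ref{linear}) with $f=\delta F^t$ and $\|g\|\le3L_1a+\|\delta G^t\|$. Now apply (\ref{linear bound}). For the last assertion, take the second set of data to be zero.
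\end{proof}

\section{Approximation by discretized flows}\label{section approximation}

Let $\Pi=\{0=t_0<\dots<t_N=T\}$ be a partition with mesh $h$. Put $\pi(t):=t_{k-1}$ for $t\in[t_{k-1},t_k)$, and $\pi(T):=t_{N-1}$. The discretized flow of \cite[Section 3]{H1} keeps only the BSDEs with parameters $t_0,\dots,t_{N-1}$, and replaces $Y^s_s$ by $Y^{\pi(s)}_s$. We regard its square-integrable solutions as triplets by setting $(Y^t,Z^t):=(Y^{\pi(t)},Z^{\pi(t)})$ on $[t,T]$. They are then exactly the fixed points in $\cE$ of $P\Phi$, where
\[
P(X,Y,Z):=\big(X,\ (Y^{\pi(t)}_s)_{(t,s)\in\Delta},\ (Z^{\pi(t)}_s)_{(t,s)\in\Delta}\big).
\]

\begin{theo}\label{approximation}
Assume (A1)--(A4) and $T\le T_0(L)$, and let $U$ be the equilibrium solution. The discretized flow has a unique solution $U^\Pi$, and $\|U^\Pi-U\|_*\to0$ as $h\to0$. If $F$ and $G$ do not depend on their first two space variables, then
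\begin{equation}\label{rate}
\|U^\Pi-U\|_*^2\le C(1+|x|^2+R)\,\rho(h)^2,
\end{equation}
where $C$ depends only on $L$.
\end{theo}

\begin{proof}
The map $P$ is linear, does not increase $\|\cdot\|_*$, and has jointly progressive values. So parts (ii) and (iii) of the proof of Theorem~\ref{main} apply to $P\Phi$ and give a unique $U^\Pi$. Since $U^\Pi-U=P(\Phi(U^\Pi)-\Phi(U))+(PU-U)$, we have
\[
\|U^\Pi-U\|_*\le2\|PU-U\|_*.
\]

To bound the right-hand side, let
\[
w(h):=\sup\big\{\|X_t-X_{t'}\|+\|\E_t[X_s]-\E_{t'}[X_s]\|\ \big|\ t,t',s\in[0,T],\ |t-t'|\le h\big\}.
\]
The process $X$ and all square-integrable Brownian martingales are continuous in $L^2(\Omega)$, and $\E_t$ has norm one. Thus $(t,s)\mapsto(X_t,\E_t[X_s])$ is continuous in $L^2(\Omega)$ on the compact set $[0,T]^2$, and $w(h)\to0$ as $h\to0$.

Fix $t$, let $t':=\pi(t)$, and put $D:=\max\{\|Y^t-Y^{t'}\|_{t,\infty},\|Z^t-Z^{t'}\|_{t,2}\}$. For the fields $f,g$ associated with $U$, (A3) and (A4) give
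\begin{align*}
\|g^t-g^{t'}\|&\le(1+3\|U\|_*)\rho(h)+Lw(h),\\
\|f^t-f^{t'}\|_{t,1}&\le(1+6\|U\|_*)\rho(h)+Lw(h)+2L\sqrt T\,D.
\end{align*}
Since $4L\sqrt T\le1/2$, (\ref{linear bound}) yields $D\le C\big((1+\|U\|_*)\rho(h)+w(h)\big)$, uniformly in $t$. This proves convergence. Under the additional hypothesis the terms with $w(h)$ are absent, and the bound on $\|U\|_*$ in Theorem~\ref{stability} gives (\ref{rate}).
\end{proof}

\begin{rem}
In \cite[Theorem 3.3]{H1}, the rate for $X$ and the diagonal is stated with the factor $|x|^2+R$. The summand $1$ in (\ref{rate}) is needed. For $x=0$, $B=\Sigma=F=0$, $G=\varepsilon t$ and $\rho(h)=\varepsilon h$, the squared error on the diagonal is $\varepsilon^2h^2$, whereas $R\rho(h)^2=\varepsilon^4T^2h^2$.
\end{rem}

\section{Concluding remarks}\label{section remarks}

Assumption (M) cannot simply be omitted from Theorem~\ref{main}. Take $B=\Sigma=F=0$ and $G=\gamma(t)$, where $\gamma$ is bounded, deterministic and not Borel. Then (A1)--(A3) hold, and each BSDE has the continuous solution $Y^t\equiv\gamma(t)$. A progressive diagonal would make $\gamma(t)=\E[Y^t_t]$ Borel, so no equilibrium solution exists.

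Our argument does not address the two extensions proposed in \cite[Section 4]{H1}, namely long time-intervals and coefficients depending on $Z^s_s$. In both cases the obstacle is (\ref{small}): its factor $\sqrt T$ is our only source of contraction, and $\|U\|_*$ gives no control of the diagonal of $Z$.

\end{document}
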